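# Hierarchical Aggregation Is Optimal: Minimax Time of Non-Convex Distributed Optimization under General Delays and Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical SGD (H-SGD) aggregates nearby workers often and distant workers rarely. Its analyses bound the error of one algorithm on one type of network under one measure of data heterogeneity. In this work, we determine the time that the best algorithm needs to reach a stationary point, up to polylogarithmic factors in time and accuracy. The result holds for arbitrary symmetric delays, worker speeds and noise levels. It covers every heterogeneity assumption that confines the workers' directional gradients and curvatures to symmetric convex sets, including upward and downward divergences, pairwise similarities and Hessian similarity. One formula gives the answer in all these cases: the time needed to detect a gradient pattern, multiplied by the number of times that the pattern can recur. It is attained by nested groups with doubling aggregation periods. The matching lower bound holds for all randomized algorithms and rests on a smooth AND gate of polylogarithmic cost. As consequences, we identify when local aggregation helps in a multi-level hierarchy and which workers a group should contain.

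## 1 Introduction

Distributed training asks $n$ workers with local losses $F_1,\dots,F_n$ to find an approximate stationary point of

$$f(\mathbf w)=\frac1n\sum_{j=1}^nF_j(\mathbf w).$$

Some workers can communicate much faster than others. H-SGD uses this fact by averaging within groups every $I$ iterations and across groups every $G$ iterations. Wang et al. (2022) explained its behavior by splitting the data heterogeneity into an upward divergence between groups and a downward divergence within groups. Their bounds favor groups with a small upward divergence.

An upper bound for H-SGD leaves the underlying design questions open. Does fast local communication make the problem easier, or does it only repair the drift of local SGD? Could another communication pattern beat a hierarchy? How should groups, weights and periods be chosen when proximity in the network is unrelated to similarity of data?

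In this paper, we answer these questions together. We call the vector of the workers' derivatives along one direction a *pattern*. A convex set $\mathcal G$ lists the possible patterns, and a convex set $\mathcal H$ limits how quickly they change. Let $t_c(g)$ be the time that worker $c$ needs to detect pattern $g$, and let $\Delta$ be the initial suboptimality. We show that the minimax time to reach gradient norm $\varepsilon$ is governed by

$$\mathcal T(\varepsilon)=\min_{c\in[n]}\ \sup_{g\in\mathcal G:\ \bar g=\varepsilon}\ t_c(g)\left(1+\frac{\Delta}{\varepsilon\|g\|_{\mathcal H}}\right),\tag{1}$$

where $\bar g$ is the mean of the entries of $g$. Table 1 compares the scope of this result with earlier work.

**Table 1: Results for non-convex objectives.**

| Paper | Network | Heterogeneity | Bounds |
|---|---|---|---|
| Wang et al. (2022) | hierarchy | upward and downward divergences | upper |
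| Lu and De Sa (2021) | worst graph in a class | unrestricted | upper and lower |
| Patel et al. (2022) | star | global gradient and Hessian divergences | upper and lower |
| Tyurin and Richtárik (2024) | any delays | identical or unrestricted losses | upper and lower |
| This paper | any symmetric delays | any symmetric convex $\mathcal G,\mathcal H$ | upper and lower |

**Main Contributions.**

- We give a hierarchical algorithm that attains (1). Its aggregation weights solve convex feasibility problems (Theorem 1).
- We prove that no randomized algorithm improves on (1) beyond polylogarithmic factors, for each network and each pair $\mathcal G,\mathcal H$ (Theorem 2).
- We evaluate (1) for multi-level hierarchies. Gradient divergences decide which levels are needed, and curvature divergences decide how often (Corollary 1).
- Under pairwise curvature bounds and exact gradients, we show that the right measure of a group is how well it covers the population (Corollary 2).

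## 2 Related Works

Convergence bounds for H-SGD were given by Liu et al. (2020), Castiglia et al. (2021) and Wang et al. (2022). Fang et al. (2024) added gradient corrections at several time scales. For a single level, the effects of gradient and Hessian heterogeneity were studied by Woodworth et al. (2020), Murata and Suzuki (2021), and Patel et al. (2022, 2024, 2026).

Communication lower bounds usually divide a chain-like function between two distant sets of workers (Arjevani and Shamir 2015; Scaman et al. 2017; Lu and De Sa 2021). The closest result to ours is that of Tyurin and Richtárik (2024). They find the minimax time on every network in two extreme cases, where the losses are identical or only their average is constrained. They also allow asymmetric delays. Tyurin (2026a) treats limited bandwidth, and Tyurin (2026b) gives asynchronous lower bounds under particular assumptions between the two extremes. We know of no earlier characterization for general heterogeneity.

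Several of our tools are known. The model is an instance of the graph oracle framework of Woodworth et al. (2018). Our algorithm combines normalized steps (Fang et al. 2018) with nested, dyadic gradient corrections (Zhou et al. 2018; Asi et al. 2021; Arora et al. 2023). Its weights come from the duality behind minimax linear estimation (Donoho 1994). Our lower bound uses the chain principle of Carmon et al. (2020) and the Bernoulli noise of Arjevani et al. (2023). Encoding a computation in the stationary points of a function is in the spirit of Fearnley et al. (2021). The new ingredients are formula (1), the AND gate and the multi-scale chain of gates.

## 3 Setup

### 3.1 Network

A message from worker $i$ to worker $j$ takes time $D(i,j)<\infty$, where $D$ is a pseudometric. Messages may have any size. Worker $j$ starts a gradient query at each of the times $0,h_j,2h_j,\dots$ and receives the answer $h_j>0$ later. An algorithm that starts queries at other times fits this schedule after its clock is slowed by a factor of two.

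The *past* of a query started by worker $i$ at time $t$ consists of the queries of each worker $j$ that were answered by time $t-D(i,j)$. The query point may be any function of shared randomness and of the points and answers in its past. A worker fixed in advance produces the output at time $T$ under the same rule.

### 3.2 Assumptions

Let $\mathcal G,\mathcal H\subseteq\mathbb R^n$ be nonempty, closed, convex and symmetric about the origin. Write $\|g\|_{\mathcal H}=\inf\{s>0:g\in s\mathcal H\}\in[0,\infty]$. We require $L:=\sup_{g\in\mathcal H}\bar g\in(0,\infty)$.

**Assumption 1.** For all $\mathbf w\ne\mathbf w'$ and all unit vectors $\mathbf u$, the following hold.

a) **Initial gap:** $f(0)-\inf f\le\Delta$.

b) **Noise:** a query of worker $j$ at $\mathbf w$ uses fresh randomness and returns an unbiased estimate of $\nabla F_j(\mathbf w)$ with variance at most $\sigma_j^2$.

c) **Gradient heterogeneity:** $\big(\langle\nabla F_j(\mathbf w),\mathbf u\rangle\big)_j\in\mathcal G$.

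d) **Curvature heterogeneity:** $\big(\langle\nabla F_j(\mathbf w)-\nabla F_j(\mathbf w'),\mathbf u\rangle\big)_j\in\|\mathbf w-\mathbf w'\|\,\mathcal H$.

By (d), $f$ is $L$-smooth. Smoothness of every $F_j$ corresponds to $\mathcal H=[-L,L]^n$, and smoothness of $f$ alone to $\mathcal H=\{|\bar g|\le L\}$. Pairwise similarities are bounds on $|g_i-g_j|$. Assumptions are combined by intersecting sets.

Upward, downward and global divergence bounds have the *mean-square form*

$$\sum_{i,j}B_{ij}\langle\nabla F_i(\mathbf w),\nabla F_j(\mathbf w)\rangle\le1,\qquad B\succeq0.\tag{2}$$

This implies (c) with $\mathcal G=\{g:g^\top Bg\le1\}$. Our hard instances also satisfy the stronger condition (2), so both theorems apply to it.

Let $T^*(\varepsilon)$ be the infimum of the times $T$ at which some algorithm achieves $\|\nabla f(\hat{\mathbf w})\|\le\varepsilon$ with probability at least $2/3$, on every instance in every dimension. The algorithm knows the network and all parameters of Assumption 1.

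**Assumption 2 (Nontrivial accuracy).** Some $g^\circ\in\mathcal G$ has mean $\varepsilon$ and $\|g^\circ\|_{\mathcal H}\le\Delta/\varepsilon$.

This implies $\varepsilon^2\le\Delta L$. If it fails, then (c) and (d) show that $\nabla f$ stays within $2\varepsilon$ of $\nabla f(0)$ on the ball of radius $\Delta/\varepsilon$. By (a), the origin then already satisfies $\|\nabla f(0)\|\le3\varepsilon$.

### 3.3 Detection Time and the Algorithm

Within time $r$, worker $c$ can receive $b_j(c,r)=\lfloor(r-D(c,j))_+/h_j\rfloor$ answers from worker $j$. For $g\neq0$, define

$$Q_c(g,r)=\sum_jb_j(c,r)\frac{g_j^2}{\sigma_j^2},\qquad t_c(g)=\min\{r:Q_c(g,r)\ge1\}.$$

A term with $b_jg_j=0$ is zero, and any other term with $\sigma_j=0$ is infinite. This completes the definition of (1). Set

$$J=\Big\lceil\log_2\frac{\Delta L}{\varepsilon^2}\Big\rceil,\qquad\gamma=\frac{\Delta}{2^J\varepsilon},\qquad r_\ell=2^{\ell-J}\mathcal T(\varepsilon)\quad(0\le\ell\le J).$$

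Let $c$ attain the minimum in (1). The *level-$\ell$ group* consists of the workers with $b_j(c,r_\ell)\ge1$. These groups are nested. Put $\mathcal G_\ell=\mathcal G\cap2^\ell\gamma\mathcal H$ for $\ell<J$, and $\mathcal G_J=\mathcal G$.

**Lemma 1.** For each $\ell$ there are weights $a^\ell\in\mathbb R^n$, supported on the level-$\ell$ group, such that

$$\sup_{g\in\mathcal G_\ell}|\bar g-\langle a^\ell,g\rangle|\le2\varepsilon,\qquad\sum_{j:\,b_j(c,r_\ell)\ge1}\frac{(a_j^\ell)^2\sigma_j^2}{b_j(c,r_\ell)}\le4\varepsilon^2.$$

To form the aggregate $\mathbf A_\ell(\mathbf w)$, each worker $j$ in the level-$\ell$ group averages $b_j(c,r_\ell)$ fresh stochastic gradients at $\mathbf w$. Worker $c$ then sums these averages with weights $a^\ell_j$. Let $\nu(t)$ be the largest $\ell$ such that $2^\ell$ divides $t$.

> **Algorithm 1: Nested aggregation, run at worker $c$**
>
> Set $\mathbf w_0=0$ and $\mathbf v_0=\mathbf A_J(\mathbf w_0)$.
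>
> For $t=1,\dots,2^J-1$:
>
> 1. Set $\mathbf w_t=\mathbf w_{t-1}-\gamma\mathbf v_{t-1}/\|\mathbf v_{t-1}\|$, with no move if $\mathbf v_{t-1}=0$.
> 2. With $\ell=\nu(t)$, set $\mathbf v_t=\mathbf v_{t-2^\ell}+\mathbf A_\ell(\mathbf w_t)-\mathbf A_\ell(\mathbf w_{t-2^\ell})$.
>
> Output a uniformly random iterate $\hat{\mathbf w}$.

As in H-SGD, larger groups are aggregated less often. Unlike H-SGD, the algorithm keeps one model, and a small group estimates only the change in the gradient since the last larger aggregation.

## 4 Minimax Analysis

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 stops by time $3(J+1)\mathcal T(\varepsilon)$ and satisfies $\mathbb E\|\nabla f(\hat{\mathbf w})\|\le18(J+1)\varepsilon$. In particular,

$$T^*\big(54(J+1)\varepsilon\big)\le3(J+1)\,\mathcal T(\varepsilon).$$

**Technical Challenge.** In (1), the center is chosen before the pattern. A lower bound must reverse this order, because one instance has to delay all workers at once. Giving each worker its own link of a chain wastes a factor of $n$. Superimposing all $n$ patterns at full strength violates the heterogeneity bounds. If they are scaled down, each worker can ignore the small component that it cannot see.

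We resolve this with a gate that holds hidden keys for every worker. The gate repeatedly concentrates its gradient on the keys that are still missing. Its total gradient is therefore small enough for Assumption 1, yet a single missing key prevents stationarity.

**Theorem 2.** Let $\lambda=2(\lceil\log_2n\rceil+J+3)$. There is an absolute constant $C$ such that, under Assumption 2,

$$T^*(\varepsilon/\lambda^C)\ge\mathcal T(\varepsilon)/4.$$

The hard instances satisfy (2) for every $B\succeq0$ with $g^\top Bg\le1$ on $\mathcal G$. They also satisfy the corresponding mean-square bounds on gradient differences given by $\mathcal H$.

**Remark 1.** A descent path of slope $\varepsilon$ has length at most $\Delta/\varepsilon$, and pattern $g$ needs distance $\|g\|_{\mathcal H}$ to develop. The second factor in (1) therefore counts how often $g$ can recur. The added $1$ accounts for the pattern present at the starting point.

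**Remark 2.** Identical losses give $\mathcal T=(1+\Delta L/\varepsilon^2)\min_ct_c(\varepsilon\mathbf 1)$. The choice $\mathcal G=\mathbb R^n$, $\mathcal H=\{|\bar g|\le L\}$ gives $\mathcal T=(1+\Delta L/\varepsilon^2)\min_c\sup_{\bar g=\varepsilon}t_c(g)$. These are the two cases of Tyurin and Richtárik (2024).

**Remark 3.** The function $\mathcal T$ can jump when $\varepsilon$ crosses a divergence level, so the theorems carry a logarithmic factor in the accuracy as well. These factors depend only on $n$ and $\Delta L/\varepsilon^2$. We have not optimized $C$.

## 5 Multi-Level Hierarchies and Grouping

Consider $M$ levels, indexed from the bottom. A level-$0$ group is one worker. A level-$\ell$ group has $k_\ell$ workers and consists of $N_\ell\ge2$ groups of level $\ell-1$, with $k_M=n$. Let $h_j=1$ and $\sigma_j=\sigma$.

Distinct workers whose smallest common group has level $\ell$ are at delay $P_\ell$, where $1=P_0\le P_1\le\dots\le P_M$ are integers. This matches aggregation with periods $P_\ell$ up to a factor $M+1$. Periodic aggregation delivers each message within $P_\ell$, and conversely it can be simulated by pausing for $P_\ell$ at each level-$\ell$ aggregation.

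Assume that every $F_j$ is $L$-smooth. Within each level-$\ell$ group, assume the following.

- The mean squared distance from the subgroup gradients to the group gradient is at most $\zeta_\ell^2$.
- Each subgroup objective differs from the group objective by a $\delta_\ell$-smooth function, where $0<\delta_\ell\le2L$.

Put $\delta_0=L$. Call level $\ell$ *relevant at accuracy $\varepsilon$* if $\ell=0$ or $\sqrt{N_\ell-1}\,\zeta_\ell\ge\varepsilon$.

**Corollary 1.** For $\varepsilon^2\le\Delta L$, we have $\Psi(\varepsilon)/20\le\mathcal T(\varepsilon)\le4\Psi(\varepsilon/(2M))$, where

$$\Psi(\varepsilon)=\max_{\ell\text{ relevant at }\varepsilon}\Big(1+\frac{\Delta\delta_\ell}{\varepsilon^2}\Big)\min_{i\ge\ell}\Big(P_i+\frac{\sigma^2}{k_i\varepsilon^2}\Big).$$

**Remark 4.** Take two levels with $N$ groups, periods $I$ and $G$, and $\delta_1=2L$. When both levels are relevant,

$$\mathcal T\asymp\frac{\Delta L}{\varepsilon^2}\min\Big\{I+\frac{N\sigma^2}{n\varepsilon^2},\,G+\frac{\sigma^2}{n\varepsilon^2}\Big\}+\Big(1+\frac{\Delta\delta_2}{\varepsilon^2}\Big)\Big(G+\frac{\sigma^2}{n\varepsilon^2}\Big).$$

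The fixed-grouping assumptions of Wang et al. (2022) correspond to $\delta_2=2L$, and then $I$ drops out. At these accuracies, local aggregation improves their bound for local SGD, but it improves the minimax time by at most logarithmic factors. It does help when groups have similar curvature, by a factor of up to $L/\delta_2$.

We next allow an arbitrary network, with data similarity unrelated to it.

**Corollary 2.** Let gradients be exact and $\varepsilon^2\le\Delta L$. Assume only that each $F_j$ is $L$-smooth and each $F_i-F_j$ is $\delta(i,j)$-smooth, for a pseudometric $\delta$. Put $V_c(r)=\{j:D(c,j)+h_j<r\}$. Within a factor of two, $\mathcal T(\varepsilon)$ equals

$$\min_c\Big[\max_j\big(D(c,j)+h_j\big)+\frac{\Delta}{\varepsilon^2}\sup_{r>0}\frac rn\sum_{j=1}^n\min\big\{L,\delta(j,V_c(r))\big\}\Big].$$

Here the distance to the empty set is infinite.

**Remark 5.** The inner average is the truncated $k$-median cost of the group $V_c(r)$ in the data metric. A good group contains a close representative of most workers. Its unweighted average need not resemble the population, because the weights of Lemma 1 correct the imbalance.

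## 6 Conclusion

We have characterized the minimax time of non-convex distributed optimization for all symmetric delays and all heterogeneity assumptions of the form in Assumption 1. Nested groups with doubling periods are optimal up to polylogarithmic factors in every case. Our model has a fixed placement of workers, unlimited bandwidth and independent gradient noise. Time-varying networks, limited bandwidth and convex objectives under general heterogeneity are left for future work.

---

# Appendix

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 1

Let $\mathcal Q=\{g:Q_c(g,r_\ell)\le1\}$. Suppose that some $g\in\mathcal G_\ell\cap\mathcal Q$ has $\bar g>\varepsilon$. After shrinking $g$ to mean $\varepsilon$, we have $Q_c(g,r_\ell)<1$, so $t_c(g)>r_\ell$. But (1) gives $t_c(g)\le r_\ell$, using $\|g\|_{\mathcal H}\le2^{\ell-J}\Delta/\varepsilon$ when $\ell<J$. Hence no such $g$ exists.

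In terms of polar sets, this says that

$$\frac{\mathbf 1}{n\varepsilon}\in(\mathcal G_\ell\cap\mathcal Q)^\circ\subseteq\operatorname{cl}(\mathcal G_\ell^\circ+\mathcal Q^\circ)\subseteq2(\mathcal G_\ell^\circ+\mathcal Q^\circ).$$

The last inclusion holds because a symmetric convex set has the origin in its relative interior. The set $\mathcal Q^\circ$ consists of the vectors $a$ supported on the group with $\sum_ja_j^2\sigma_j^2/b_j\le1$. Take $a^\ell\in2\varepsilon\mathcal Q^\circ$ with $\mathbf 1/n-a^\ell\in2\varepsilon\mathcal G_\ell^\circ$. ∎

### A.2 Proof of Theorem 1

The points $\mathbf w_t$ and $\mathbf w_{t-2^\ell}$ are within distance $2^\ell\gamma$. In every direction, the pattern of their gradient differences therefore lies in $2\mathcal G_\ell$. By Lemma 1, each correction has bias at most $4\varepsilon$ and noise of expected norm at most $4\varepsilon$. The same bounds hold for $\mathbf v_0$. Since $\mathbf v_t$ is $\mathbf v_0$ plus at most $J$ corrections,

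$$\mathbb E\|\mathbf v_t-\nabla f(\mathbf w_t)\|\le8(J+1)\varepsilon.$$

Define $\mathbf w_{2^J}$ by one more step. Smoothness gives

$$f(\mathbf w_{t+1})\le f(\mathbf w_t)-\gamma\|\nabla f(\mathbf w_t)\|+2\gamma\|\mathbf v_t-\nabla f(\mathbf w_t)\|+L\gamma^2/2.$$

Sum over $t<2^J$ and use $2^J\gamma=\Delta/\varepsilon$ and $L\gamma\le\varepsilon$. This gives $\mathbb E\|\nabla f(\hat{\mathbf w})\|\le\frac32\varepsilon+16(J+1)\varepsilon$. Markov's inequality gives the probability bound.

A level-$\ell$ aggregation takes time at most $2D(c,j)+(2b_j+1)h_j\le3r_\ell$ for each participating worker $j$. Level $J$ is used once, and level $\ell<J$ is used $2^{J-\ell-1}$ times. The total is at most $3(J+1)\mathcal T(\varepsilon)$. ∎

## B The Hard Function

We write $X\lesssim Y$ if $X\le\lambda^CY$ for an absolute constant $C$. Fix integers $0\le H\le J$ and $Z\ge1$, and put $m=2^\lambda$.

The function depends on *secrets* with values in $[Z]$, which are arranged in a sequence of *locks*. Some locks are *gates*, numbered $e=1,\dots,2^{H+1}-1$ in order. Gate $e$ has scale $2^{\nu(e)}$ and contains $m$ secrets called *keys*. Every other lock is a single secret called a *ticket*. The first lock is gate 1, and every gate is followed by a ticket.

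A point $x$ will *name* at most $B_0$ values for each secret. The naming rule does not depend on the secrets, and $B_0$ does not depend on $Z$. We say that $x$ *hits* a secret if it names its true value, and *opens* a lock if it hits all its secrets. By convention, every point opens the lock before the first.

**Lemma 2.** There are functions $\phi_0$ and $\phi_k$, one for each key $k$, on a finite-dimensional Euclidean space, and a number $\Lambda\lesssim1$, with the following properties for all values of the secrets. Put $\Phi=\sum_{k\ge0}\phi_k$ and $s_0=1$, and let $s_k$ be the scale of the gate containing $k$.

a) $\Phi(0)-\inf\Phi\le\Lambda2^H$.

b) For all $c_k\in[-1,1]$, the function $\sum_{k\ge0}c_k\phi_k$ is $\Lambda$-Lipschitz and $\sum_{k\ge0}c_ks_k\phi_k$ is $\Lambda$-smooth.

c) $\|\nabla\Phi(x)\|\ge1/3$ unless $x$ opens the last lock.

d) Change one secret between two values that $x$ does not name for it. If $x$ does not open the preceding lock, no gradient $\nabla\phi_k(x)$ changes. If the secret is key $k$, no gradient other than $\nabla\phi_k(x)$ changes.

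We use two $C^2$ functions. Let $\chi(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\chi'\le\min\{2,4\sqrt\chi\}$, and $\chi'\ge3/4$ on $[1/5,4/5]$. Both derivatives vanish wherever $\chi\in\{0,1\}$. Let $\psi(s)=\int_0^s(1-\chi(u-9))\,du$. Then $\psi(s)=s$ on $[0,9]$, $\psi\le10$, and $\psi$ is constant beyond $10$.

Every finite set of labels below is encoded by unit vectors $\mathbf e_z$ at pairwise distance at least $1.2$. Basis vectors suffice.

### B.1 One Gate

Let $\kappa_1,\dots,\kappa_m$ be the values of the keys. The gate encodes a procedure with $\lambda+1$ phases. Each phase has one step for each level $\ell=0,\dots,\lambda$, giving $S=(\lambda+1)^2$ steps in total.

**Registers.** A step of level $\ell$ has $m/2^\ell$ vector variables called registers. Their labels are lists of $2^\ell$ entries from $\{0\}\cup[Z]$, and the all-zero list is called *blank*. The single register of level $\lambda$ is the *top* of its phase.

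Let $R=10^6S^2$, and let $\omega$ be uniform on $[R]^S$. A register $y$ of step $i$ holds one vector for each value of $(\omega_1,\dots,\omega_{i-1})$. The squared norm on the registers is $\sum_i\mathbb E\operatorname{avg}_{y\in\text{step }i}\|y\|^2$.

**Readings.** Fix $\omega$. If $\|y-\mathbf e_z\|<0.6$, we call $z$ the *candidate* of $y$. There is at most one. A register of step $i$ is read as its candidate with probability

$$1-\chi\big(4R(\|y-\mathbf e_z\|-\tfrac14)-\omega_i+1\big),$$

and as blank otherwise. A register without a candidate is read as blank. Readings are independent given $\omega$.

The displayed probability is $1$ at distance at most $1/4$ and $0$ at distance at least $1/2$. We call $y$ *tied* if it lies strictly between $0$ and $1$. For given $y$, at most one value of $\omega_i$ causes a tie. Since $y$ does not depend on $\omega_i$,

$$\Pr(y\text{ is tied})\le1/R.\tag{3}$$

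**Targets.** The registers of a phase form a binary tree. At level $\ell\ge1$, the target of a register is the concatenation of the readings of its two children.

At the start of a phase, call key $k$ *missing* if $\kappa_k$ occurs in the reading of no earlier top. Assign the $m$ registers of level $0$ to the missing keys in cyclic order. A register assigned to $k$ has target $\kappa_k$. If no key is missing, these targets are blank. Each target depends on at most $S$ earlier readings. Define the penalty

$$\Pi_i=\mathbb E\operatorname{avg}_{y\in\text{step }i}\psi\big(\|y-\mathbf e_{\mathrm{target}(y)}\|^2\big),$$

where the expectation covers $\omega$ and the readings. It is a deterministic function of the registers.

**Clock.** Let $\theta\in\mathbb R$ be one more coordinate. On $[0,6S]$, put

$$\alpha_i(\theta)=\chi(\theta-i+1)\Big(1-\chi\Big(\frac{\theta-S}{5S}\Big)\Big),$$

and extend periodically. These weights switch on one at a time and then fade together. Take two copies of all registers, with the same keys and clock, and mark the second copy by a prime. Define

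$$\Gamma=\sum_{i=1}^S\big(\alpha_i(\theta)\Pi_i+\alpha_i(\theta+3S)\Pi_i'\big)\in[0,20S].$$

Write $\Gamma=\Gamma_0+\sum_{k=1}^m\Gamma_k$. Here $\Gamma_k$ collects the level-$0$ terms, with the indicator that the register is assigned to $k$ placed inside the expectation. Let $X$ be the sum, over the two copies, of the probability that no key is missing after the last phase.

Let $\mathcal B$ be the convex set on which every register value has norm at most $1$. A direction is *inward* if it changes each register value $y$ by either $0$ or $\mathbf e-y$, for some unit vector $\mathbf e$. It may change the clock arbitrarily. The distance to $\mathcal B$ does not increase along such a direction. Put $\eta=10^{-10}S^{-2}$.

**Lemma 3.**

a) For $c_k\in[-1,1]$, the functions $\sum_{k\ge0}c_k\Gamma_k$ and $X$ are $C^2$, with first and second derivatives $\lesssim1$.

b) Suppose that $X<1/2$ at a point within distance $\eta$ of $\mathcal B$. Then some inward direction $\xi\ne0$ has $\langle\nabla\Gamma,\xi\rangle\le-\eta\|\xi\|$.

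*Proof of (a).* Fix $\omega$. Locally, each register has at most two possible readings, and their probabilities have first and second derivatives $O(R^2)$. The summand for register $y$ is a clock weight times a mixture of functions $c_k\psi(\|y-\mathbf e\|^2)$. These functions have bounded values and derivatives. The mixture weights are multilinear in the reading probabilities of at most $S$ input registers.

Along a direction, the first derivative of this summand is therefore $\lesssim$ the sum of the displacements of $\theta$, $y$ and its inputs. Its second derivative is $\lesssim$ the sum of their squares. Each child feeds one parent, and each top has weight $1$ in the norm. Averaging over $y$ and $\omega$ and summing over the steps proves the claim. The same argument applies to $X$, which depends only on tops.

*Proof of (b).* We first show that $\sum_i\Pi_i\ge1/256$ in both copies. Suppose that this fails in one copy. Call a register *faulty* if its reading differs from its target. A faulty register is farther than $1/4$ from the code of its target, so its penalty is at least $1/16$. By Markov's inequality, with probability at least $3/4$, the fractions of faulty registers sum over all steps to at most $1/4$.

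On this event, in each phase, at most $m/4$ leaves have a faulty register on their path to the top. If $v\ge1$ keys are missing, each is assigned at least $m/(2v)$ leaves. Hence at most $v/2$ remain missing after the phase. After $\lambda+1$ phases none remain. This gives $X\ge3/4$, a contradiction.

One of $\theta$ and $\theta+3S$ lies in $[2S,5S]$ modulo $6S$. The contribution of that copy to $\partial_\theta\Gamma$ is at most

$$-\frac34\cdot\frac1{5S}\cdot\frac1{256}\le-\frac1{2000S}.$$

The other copy contributes at most $0$, unless it is switching on some step $i$ with weight $\alpha\in(0,1)$. In that case its later steps have weight $0$.

Define $\xi$ on the registers of that step as follows. Where $\|y\|\le2$ and no input of $y$ is tied, put $\xi_y=\mathbf e_{\mathrm{target}(y)}-y$. Elsewhere put $\xi_y=0$. This depends only on $\omega_1,\dots,\omega_{i-1}$, so it is a valid inward direction. It satisfies $\|\xi\|\le3$ and $\langle\nabla\Gamma,\xi\rangle=-2\alpha\|\xi\|^2$.

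If $2\alpha\|\xi\|\ge\eta$, we are done. Otherwise, note that the fraction of register values with $\|y\|>2$ is at most $\eta^2$. By (3), the contribution of this copy to $\partial_\theta\Gamma$ is at most

$$4\sqrt\alpha\,\|\xi\|^2+20\Big(\frac SR+\eta^2\Big)\le15\sqrt\eta+20\Big(\frac SR+\eta^2\Big)\le\frac1{4000S}.$$

Thus $\partial_\theta\Gamma\le-1/(4000S)\le-\eta$, and advancing the clock gives the required direction. ∎

### B.2 Proof of Lemma 2

**Construction.** We arrange gates in a tree of *modules*. A block of height $0$ is a gate module of scale $1$. A block of height $j\ge1$ is a module of scale $2^j$ with three ordered children: a block of height $j-1$, a gate module of scale $2^j$, and another block of height $j-1$. The root is a block of height $H$. The $e$-th gate from the left then has scale $2^{\nu(e)}$.

Each gate module has its own variables and keys as in B.1. Every module $\mu$ also has a ticket $\kappa_\mu$ and a vector register $y_\mu$ with labels $[Z]$. The locks follow the post-order of the modules, with the keys of a gate placed immediately before its ticket.

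If $x_\mu$ denotes the variables belonging to $\mu$ itself and $s_\mu$ its scale, the squared norm is $\sum_\mu s_\mu^2\|x_\mu\|^2$. We extend $\mathcal B$ and the notion of an inward direction to all registers. Put

$$\rho_\mu=\|y_\mu-\mathbf e_{\kappa_\mu}\|,\qquad o_{\mu,i}=\chi(6-i-10\rho_\mu)\quad(i=1,2,3).$$

As $\rho_\mu$ decreases, these three switches turn on over $[0.4,0.5]$, $[0.3,0.4]$ and $[0.2,0.3]$, in that order.

For a gate module, define

$$U_\mu=K_1s_\mu(20S-\Gamma),\qquad\bar U_\mu=20SK_1s_\mu,\qquad E_\mu=\chi(2X).$$

By Lemma 3(a), we can choose $K_1\lesssim1$ with $K_1\eta\ge1+10\operatorname{Lip}(\chi(2X))$. For a module with children $1,2,3$, define

$$U_\mu=W_1+o_{1,3}(W_2+o_{2,3}W_3),\qquad\bar U_\mu=\sum_{i=1}^3(\bar U_i+20s_i),\qquad E_\mu=o_{3,3}.$$

In both cases, put

$$W_\mu=(1-o_{\mu,2})U_\mu+o_{\mu,2}\bar U_\mu+s_\mu(E_\mu+o_{\mu,1})\big(10-\psi(\rho_\mu^2)\big).\tag{4}$$

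Thus finishing a module pulls its register toward the ticket. The ticket then freezes the module and switches on the next one. Induction gives

$$0\le U_\mu\le\bar U_\mu,\qquad0\le W_\mu\le\bar U_\mu+20s_\mu\le(H+1)(20SK_1+40)s_\mu.$$

Let $\pi_\mu$ be the coefficient of $W_\mu$ in $W_{\rm root}$. It is the product of the factors $1-o_{\cdot,2}$ of the ancestors of $\mu$ and the factors $o_{\cdot,3}$ of the earlier siblings of $\mu$ and of its ancestors. With $K_2$ chosen below, define

$$\Phi=-W_{\rm root}+K_2\Big(\sqrt{1+\operatorname{dist}(x,\mathcal B)^2}-1\Big).$$

For key $k$ of gate module $\mu$, put $\phi_k=\pi_\mu(1-o_{\mu,2})K_1s_\mu\Gamma_k$. Let $\phi_0=\Phi-\sum_{k\ge1}\phi_k$. Part (a) follows from the bound on $W_{\rm root}$, since $0\in\mathcal B$.

**Part (b).** Call $\mu$ *live* if $\pi_\mu(1-o_{\mu,2})\ne0$. Since $o_{\mu,3}>0$ forces $o_{\mu,2}=1$, at most one child of any module is live. Hence at most one gate is live, and at most $3H+1$ modules have $\pi_\mu\ne0$.

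Expand $W_{\rm root}$ as the sum over $\mu$ of $\pi_\mu$ times the terms of (4), omitting the first term when $\mu$ has children. A summand with $\pi_\mu=0$ vanishes together with its first two derivatives. So does $\phi_k$ when its gate is not live.

Each remaining summand is $s_\mu$ times a function whose value and first two derivatives, in unscaled variables, are $\lesssim1$. This follows from Lemma 3(a), the bound $\bar U_\mu\lesssim s_\mu$, and the fact that $\pi_\mu$ has at most $3H$ factors. All variables in this summand have scale at least $s_\mu/2$. Its first derivative is therefore $\lesssim1$, and its second derivative is $\lesssim1/s_\mu$. The same bounds hold for $\sum c_k\phi_k$, summed over the keys of the live gate.

In particular, $W_{\rm root}$ is $\Lambda_1$-Lipschitz for some $\Lambda_1\lesssim1$. Put $K_2=2(\Lambda_1+1)/\eta$. The last term of $\Phi$ is $K_2$-Lipschitz and $K_2$-smooth. This proves (b).

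**Part (c).** Suppose that $\|\nabla\Phi\|<1/3$ and $\rho_{\rm root}>0.2$. The choice of $K_2$ forces $\operatorname{dist}(x,\mathcal B)<\eta$. Every inward direction $\xi\ne0$ satisfies

$$\langle\nabla W_{\rm root},\xi\rangle<\|\xi\|/3.\tag{5}$$

Choose a deepest module with $\pi_\mu=1$ and $\rho_\mu>0.2$.

First suppose that $\rho_\mu\le0.4$ or $E_\mu=1$. Move $y_\mu$ along $\mathbf e_{\kappa_\mu}-y_\mu$. No switch decreases, and $W_{\rm root}$ is nondecreasing in every switch. Since $\rho_\mu\le3$, the last factor of (4) contributes at least $2s_\mu\rho_\mu^2$ to the derivative. The direction has norm $s_\mu\rho_\mu$, so the slope exceeds $0.4$. This contradicts (5).

Otherwise, $o_{\mu,2}=0$ and $E_\mu<1$. If $\mu$ has children, its third child has $\rho>0.2$. Its first child with $\rho>0.2$ then has $\pi=1$, which contradicts the choice of $\mu$. If $\mu$ is a gate module, then $X<1/2$. Along the direction of Lemma 3(b), $W_{\rm root}$ has slope at least $K_1\eta-10\operatorname{Lip}(\chi(2X))\ge1$. This again contradicts (5).

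Hence $\|\nabla\Phi\|<1/3$ implies $\rho_{\rm root}\le0.2$. With the naming rule below, this is (c).

**Part (d).** A point names $z$ for ticket $\mu$ if $\|y_\mu-\mathbf e_z\|<0.6$. It names $z$ for a key if $z$ occurs in the candidate of a top of that gate, for some copy and some $\omega$. Thus $B_0=2(\lambda+1)mR^S$ suffices.

If $x$ does not hit ticket $\mu$, all its switches vanish near $x$. The ticket then enters only through $E_\mu\psi(\rho_\mu^2)$. If $x$ does not open the preceding lock either, then $E_\mu=0$ near $x$.

If $x$ does not hit key $k$, then near $x$ this key is missing in every phase. Its value does not affect the assignments or $X$, so it enters only through $\phi_k$. The preceding lock, if there is one, is a ticket whose third switch is a factor of $\pi_\mu$. If $x$ does not open that lock, then $\phi_k=0$ near $x$. ∎

## C Proof of Theorem 2

Fix an algorithm that produces its output at worker $o$ at time $T<\mathcal T(\varepsilon)/4$. In the oracles below, terms whose pattern entry is zero are omitted, and their coins equal $0$.

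### C.1 A Pattern That Is Not Detected in Time

Suppose that some $g\in\mathcal G$ with $\bar g=\varepsilon$ has $t_o(g)>T$. In dimension one, draw a uniform sign $\varsigma$ and define

$$F_j'(w)=\frac{\varsigma g_j}4+\frac{g_j^\circ}2\operatorname{clip}_{[-1,1]}\Big(\frac w{\|g^\circ\|_{\mathcal H}}\Big).$$

Assumptions 1(c) and 1(d) hold, as do their mean-square forms. The initial gap is $\varepsilon\|g^\circ\|_{\mathcal H}/16\le\Delta$.

The oracle multiplies the first term by a Bernoulli$(p_j)$ coin divided by $p_j$, where $p_j=\min\{1,g_j^2/(16\sigma_j^2)\}$. Its variance is at most $\sigma_j^2$. Since $Q_o(g,T)<1$, with probability at least $15/16$ all coins in the past of the output are $0$. The output is then independent of $\varsigma$.

The two possible derivatives of $f$ differ by $\varepsilon/2$ everywhere. Hence $|f'(\hat w)|\le\varepsilon/5$ has probability at most $17/32<2/3$.

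### C.2 The Instance in the Remaining Case

Now assume that $t_o(g)\le T$ for all $g\in\mathcal G$ of mean $\varepsilon$. Treat the output as one more query, and discard all queries outside its past. Only workers $c$ with $D(c,o)\le T$ remain, and they satisfy $t_c(g)\le2T$.

Since $\mathcal T>4T$, each such worker has a pattern $g^c\in\mathcal G$ of mean $\varepsilon$ with

$$t_c(g^c)>2T\,\frac{\varepsilon\|g^c\|_{\mathcal H}}\Delta,\qquad\frac\varepsilon L\le\|g^c\|_{\mathcal H}<\frac\Delta\varepsilon.$$

Let $c_0$ minimize $\|g^c\|_{\mathcal H}$. Let $H\le J$ be the least integer for which $\beta:=\Delta/(2^H\varepsilon)\le\|g^{c_0}\|_{\mathcal H}$. Let $s(c)$ be the largest power of two with $s(c)\beta\le\|g^c\|_{\mathcal H}$. Then $s(c_0)=1$ and

$$s(c)\le2^H,\qquad\|g^c\|_{\mathcal H}\le2s(c)\beta,\qquad t_c(g^c)\ge\tau s(c),\quad\text{where }\tau=2T/2^H.\tag{6}$$

Take the functions of Lemma 2 with independent uniform secrets. In every gate of scale at least $s(c)$, give $\lambda$ keys to worker $c$. This is possible because $m\ge n\lambda$. Give all remaining keys to $c_0$. Write $g^{(k)}$ for the pattern of the owner of key $k$, and put $g^{(0)}=g^{c_0}$. Define

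$$F_j(\mathbf w)=\frac\beta{4\Lambda}\sum_{k\ge0}g_j^{(k)}\phi_k(\mathbf w/\beta),\qquad\text{so that}\qquad f(\mathbf w)=\frac{\beta\varepsilon}{4\Lambda}\Phi(\mathbf w/\beta).$$

By Lemma 2(a), the initial gap is at most $\Delta$. By Lemma 2(b), for every unit vector $\mathbf u$,

$$\sum_k|\langle\nabla\phi_k(x),\mathbf u\rangle|\le\Lambda,\qquad\sum_ks_k|\langle\nabla\phi_k(x)-\nabla\phi_k(x'),\mathbf u\rangle|\le\Lambda\|x-x'\|.$$

We have $g^{(k)}\in\mathcal G$ and $g^{(k)}\in2s_k\beta\mathcal H$. Convexity and symmetry now give Assumptions 1(c) and 1(d), with a factor of two to spare.

For the mean-square forms, we use the positive semidefinite Grothendieck inequality (Rietz 1974; Nesterov 1998). For Euclidean vectors $\mathbf z_k$ and $\mathbf b_k$ with $\|\mathbf b_k\|\le1$, it states that

$$\sum_{k,k'}\langle\mathbf z_k,\mathbf z_{k'}\rangle\langle\mathbf b_k,\mathbf b_{k'}\rangle\le\frac\pi2\max_{\pm}\Big\|\sum_k\pm\mathbf z_k\Big\|^2.$$

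Taking $\mathbf z_k=\nabla\phi_k(x)$ and $\mathbf b_k=B^{1/2}g^{(k)}$ gives (2). For gradient differences, take $\mathbf z_k=s_k(\nabla\phi_k(x)-\nabla\phi_k(x'))$ and $\mathbf b_k=B^{1/2}g^{(k)}/(2s_k\beta)$.

The oracle of worker $j$ multiplies the gradient term of each key $k$ by an independent Bernoulli$(p_{jk})$ coin divided by $p_{jk}$, where

$$p_{jk}=\min\{1,(g_j^{(k)})^2/(2\sigma_j^2)\}.$$

It is unbiased. Averaging Lemma 2(b) over random signs gives $\sum_k\|\nabla\phi_k\|^2\le\Lambda^2$, so its variance is at most $\sigma_j^2/8$.

By Lemma 2(c), $\|\nabla f\|\ge\varepsilon/(12\Lambda)$ at the output unless it opens the last lock. We show that this is unlikely.

### C.3 Secrets Cannot Be Guessed

A query *discloses* a ticket if it opens the preceding lock. It discloses a key if it opens the preceding lock and its coin for that key is $1$. A query is *lucky* if it hits a secret that no query in its past disclosed.

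Fix a secret $\kappa$ and take $Z>B_0$. Consider a modified run in which each answer is computed with $\kappa$ replaced by the smallest value that the query does not name for it. This run is independent of $\kappa$. By Lemma 2(d), a query that neither hits nor discloses $\kappa$ receives the same answer under both rules.

Suppose that $q$ is an earliest lucky query and that it is lucky because of $\kappa$. The past relation is transitive by the triangle inequality. No query in the past of $q$ discloses $\kappa$, and none hits it, since that query would itself be lucky. By induction, $q$ has the same point in the true and modified runs. In the modified run, it hits $\kappa$ with probability at most $B_0/Z$.

The numbers of queries and secrets are finite and do not depend on $Z$. For large $Z$, a union bound shows that a lucky query occurs with probability at most $1/10$.

If no query is lucky, then a query that opens a lock has, in its past, a disclosure of every secret in that lock. Each disclosing query opens the preceding lock, so the same holds for all earlier locks.

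### C.4 Every Worker Is Delayed

Let $T_e$ be the first start time of a query that opens the lock before gate $e$, with $T_1=0$. Let $T_{2^{H+1}}$ be the first start time of a query that opens the last lock. These times may be infinite.

Suppose that $s(c)$ divides $e$, where $e<2^{H+1}$, and that $T_e$ is finite. Consider the queries that start at or after $T_e$ and whose answers can reach $c$ strictly before time $T_e+t_c(g^c)$. Call $(e,c)$ *bad* if every key of $c$ in gate $e$ has a coin equal to $1$ among these queries.

The event $\{T_e=t\}$ is independent of the coins of queries that start at or after $t$. By the definition of $t_c$, the coin probabilities of one key sum to at most $1/2$ over the queries above. Different keys use independent coins, so $(e,c)$ is bad with probability at most $2^{-\lambda}$. Some pair is bad with probability at most $n2^{H+1-\lambda}\le1/32$.

Assume that there is no lucky query and no bad pair. We prove by induction that

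$$T_e\ge\tau(e-2^H)\qquad(1\le e\le2^{H+1}).$$

This is trivial for $e\le2^H$. Otherwise, suppose that $T_e$ is attained by a query of worker $c$. Let $e'$ be the largest multiple of $s(c)$ below $e$. By (6), $e'\ge1$.

By C.3, the past of this query contains a disclosure of every key of gate $e'$. Each disclosing query starts at or after $T_{e'}$. Since $(e',c)$ is not bad,

$$T_e\ge T_{e'}+t_c(g^c)\ge\tau(e'-2^H)+\tau s(c)\ge\tau(e-2^H).$$

Thus $T_{2^{H+1}}\ge2T>T$, and the output does not open the last lock. The probability that $\|\nabla f(\hat{\mathbf w})\|<\varepsilon/(12\Lambda)$ is therefore at most $1/10+1/32$. The same bound holds for some fixed choice of the secrets. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

Fix $c$ and put $\tau_i=P_i+\sigma^2/(k_i\varepsilon^2)$.

*Upper bound.* Let $g\in\mathcal G$ have mean $\varepsilon$, and let $m_i$ be its mean on the level-$i$ group containing $c$. Let $\ell$ be the largest index with $|m_\ell-m_{\ell-1}|>\varepsilon/(2M)$, or $0$ if there is none.

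Among $N_\ell$ numbers of variance at most $\zeta_\ell^2$, none deviates from the mean by more than $\sqrt{N_\ell-1}\,\zeta_\ell$. So level $\ell$ is relevant at accuracy $\varepsilon/(2M)$. Moreover, $\|g\|_{\mathcal H}\ge\varepsilon/(2M\delta_\ell)$.

For $i\ge\ell$, we have $m_i\ge\varepsilon/2$. The sum of $g_j^2$ over the level-$i$ group is then at least $k_i\varepsilon^2/4$, so

$$t_c(g)\le P_i+1+\frac{4\sigma^2}{k_i\varepsilon^2}\le4\tau_i.$$

Substituting into (1) gives the upper bound.

*Lower bound.* For $\ell=0$, take $g=\varepsilon\mathbf 1$. For a relevant $\ell\ge1$, let $g$ be $0$ on the level-$(\ell-1)$ group of $c$, let it be $\varepsilon N_\ell/(N_\ell-1)$ on the rest of its level-$\ell$ group, and let it be $\varepsilon$ elsewhere.

This pattern has mean $\varepsilon$. Its only nonzero divergence is $\varepsilon^2/(N_\ell-1)\le\zeta_\ell^2$, so $g\in\mathcal G$. In both cases $\|g\|_{\mathcal H}\le4\varepsilon/\delta_\ell$.

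Put $r=t_c(g)\ge P_\ell$, and let $i\ge\ell$ be the largest index with $P_i\le r$. Only the level-$i$ group contributes to $Q_c(g,r)$, and $|g_j|\le2\varepsilon$. Hence $r\ge\sigma^2/(4k_i\varepsilon^2)$, which gives $r\ge\tau_i/5$. ∎

### D.2 Proof of Corollary 2

Here $\mathcal G=\mathbb R^n$ and $\mathcal H=\{g:|g_j|\le L,\ |g_i-g_j|\le\delta(i,j)\}$. With exact gradients, $t_c(g)\ge r$ holds exactly when $g$ vanishes on $V_c(r)$. In particular, $\sup_gt_c(g)=\max_j(D(c,j)+h_j)$.

The pointwise largest element of $\mathcal H$ that vanishes on $V_c(r)$ is $g_j=\min\{L,\delta(j,V_c(r))\}$. Hence $\sup_gt_c(g)\Delta/(\varepsilon\|g\|_{\mathcal H})$ equals the second term in the corollary. The supremum of the sum of these two nonnegative quantities is within a factor of two of the sum of their suprema. ∎
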